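# WHICH AVERAGE DERIVATIVES ARE ROOT-n ESTIMABLE UNDER SUPERSMOOTH MEASUREMENT ERROR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density-weighted average derivative can be estimated at the $\sqrt n$ rate under Gaussian measurement error. We determine how far this extends to $E[g'(X^*)w(f(X^*))]$, where $g$ is a bounded regression function, $f$ is the density of a scalar latent regressor measured twice, and $w$ is a continuous weight bounded near zero. Smoothness is expressed by an arbitrary positive bound on the Fourier transforms of $f$ and $gf$. For symmetric stable errors of index $\gamma\in(1,2]$, some such bound gives a uniform $\sqrt n$ rate if and only if $w(y)=\sum_{j\ge1}c_jy^j$ on the range of the densities, with $|c_j|^{1/j^\gamma}\to0$. For Gaussian errors and a Gaussian bound, we find the exact minimax rate for every polynomial weight vanishing at zero. Under a tail condition and a regularity condition on $w$, all other weights have the same rate exponent as the deconvolution estimator of $f$ itself. Over an explicit range of noise levels, the density weight is then the only one, up to scale, that attains the $\sqrt n$ rate. These lower bounds hold for a known error distribution, and the matching upper bounds allow an unknown symmetric one.

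## 1. Introduction

An average derivative requires a choice of weight. Stoker (1986) and Härdle and Stoker (1989) studied the unweighted version, which is the average marginal effect. Powell, Stock and Stoker (1989) weighted by the density of the regressor, which removes a random denominator from the estimator. With correctly measured data, both versions are $\sqrt n$-estimable under smoothness and tail conditions. In the same way, a smooth integral functional of a density is $\sqrt n$-estimable once the density is smooth enough (Birgé and Massart, 1995).

For a mismeasured regressor, Fan (1995) obtained the $\sqrt n$ rate for the density-weighted version under known ordinary smooth error. Dong, Otsu and Taylor (2021) allowed the error distribution to be estimated from repeated measurements, and obtained this rate for Gaussian error as well. They concluded that averaging removes the usual gap between ordinary smooth and supersmooth errors. Dong and Sasaki (2022) also studied the density-weighted parameter with two noisy measurements.

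We ask how far this conclusion can be taken, and find that it depends on the algebraic form of the weight. Our first result allows smoothness assumptions of any strength and characterizes the weights for which one of them delivers the $\sqrt n$ rate. Under Gaussian error, the weight must be an entire function of the density that vanishes at zero, with Taylor coefficients decaying faster than $e^{-Kj^2}$ for every $K$. The weights $1$, $\sqrt f$, $f/(1+f)$ and $1-e^{-f}$ all fail. Under ordinary smooth error, by contrast, every smooth weight vanishing at zero succeeds.

We then measure the loss when the error and the smoothness bound are both Gaussian. The minimax exponent depends on the weight only through its polynomial degree. For the weights $f^\kappa$, it takes a single value except at the positive integers, where it jumps up. Finally, we fix a known latent density whose characteristic function has Gaussian decay, and show that the unweighted average derivative is $\sqrt n$-estimable only when that density is normal.

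The closest minimax results concern linear functionals (Butucea and Comte, 2009, and Pensky, 2017) and the integrated square (Butucea, 2007) of a deconvolved density. Butucea and Taupin (2008) used weights to recover the $\sqrt n$ rate in parametric errors-in-variables regression. It is also known that regular estimation under Gaussian noise requires an analytic representer. This follows from the range condition of van der Vaart (1991); see Argañaraz and Escanciano (2023). The qualitative part of our Theorem 4 is in that spirit. To our knowledge, the characterization of the weights and the degree-dependent rates are new. The device of perturbing by a cosine and averaging over its phase comes from the theory of functions that operate on Fourier transforms (Helson, Kahane, Katznelson and Rudin, 1959).

Section 2 gives the model and the results. The proofs are in the Appendix.

## 2. Main results

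### 2.1. Setup and estimator

We observe an i.i.d. sample $\{Y_j,X_j,X_j^r\}_{j=1}^n$ from

$$Y=g(X^*)+u,\quad E[u|X^*]=0,\qquad X=X^*+\epsilon,\quad X^r=X^*+\epsilon^r .$$

The errors $\epsilon,\epsilon^r$ are i.i.d., symmetric around zero, and independent of $(Y,X^*)$. The scalar $X^*$ has density $f$, and we assume $E[Y^2|X^*]\le1$. Write $G=gf$ and $h^{\rm ft}(t)=\int e^{\mathrm itx}h(x)dx$.

A *weight* is a continuous function $w:(0,\infty)\to\mathbb R$ that is bounded near zero. The parameter of interest is

$$\theta_w=E[g'(X^*)w(f(X^*))]=\int_{\{f>0\}}(G'-gf')\,w(f)\,dx. \tag{1}$$

The choice $w(y)=y$ gives the parameter of Dong, Otsu and Taylor (2021), and $w=1$ gives the average marginal effect.

An *envelope* is an even, continuous, strictly positive function $\Lambda$, nonincreasing on $[0,\infty)$, with $\Lambda(0)>1$ and $\int(1+t^2)\Lambda<\infty$. It may decay arbitrarily fast. Let $\mathcal P(\Lambda)$ be the set of laws of $(Y,X^*)$ as above for which

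$$|f^{\rm ft}|\le\Lambda,\qquad |G^{\rm ft}|\le\Lambda,\qquad f',G'\in L^1 .$$

For a class $\mathcal P$ of such laws, put $M=\sup_{\mathcal P}\|f\|_\infty$. Only the values of $w$ on $(0,M)$ matter. Given a set $\mathcal E$ of error laws, the minimax risk is

$$R_n(w,\mathcal P)=\inf_{\hat\theta}\ \sup_{\mathcal P\times\mathcal E}E|\hat\theta-\theta_w| .$$

We consider two conditions on $\mathcal E$, with constants $c_\epsilon\in(0,1]$, $\alpha,\mu>0$ and $\gamma\in(0,2]$.

**Assumption OS.** *Every law in $\mathcal E$ has characteristic function $f_\epsilon^{\rm ft}(t)\ge c_\epsilon(1+|t|)^{-\alpha}$.*

**Assumption SS($\gamma$).** *Every law in $\mathcal E$ satisfies $f_\epsilon^{\rm ft}(t)\ge c_\epsilon e^{-\mu|t|^\gamma}$, and $\mathcal E$ contains the stable law with characteristic function $e^{-\mu|t|^\gamma}$.*

The set $\mathcal E$ may be a singleton, so known and unknown error distributions are both covered. The Gaussian law has $\gamma=2$ and the Cauchy law has $\gamma=1$.

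Define

$$\Psi(y)=w(y)+\int_1^y\frac{w(s)}s\,ds,\qquad\text{so that}\qquad w(y)=\Psi(y)-\frac1y\int_0^y\Psi(s)\,ds .$$

On any interval $(0,M)$, $\Psi$ is therefore a power series exactly when $w$ is a power series without constant term, and in that case

$$\Psi(y)=\sum_{j\ge0}\psi_jy^j,\qquad w(y)=\sum_{j\ge1}\frac{j}{j+1}\psi_jy^j. \tag{2}$$

Call $w$ *regular* if it extends to a $C^\infty$ function on $[0,M]$ with $w(0)=0$. If $w$ is regular, or if $f>0$ and $G'\log f\in L^1$, integration by parts in (1) gives

$$\theta_w=\int G'\,\Psi(f)\,dx. \tag{3}$$

The boundary terms vanish because $|G|\le f$ and $f\to0$ at infinity. Adding a constant to $\Psi$ does not change (3).

To construct an estimator, let $Z_j=(X_j+X_j^r)/2$ and $D_j=(X_j-X_j^r)/2$. Both $D_j$ and the error in $Z_j$ have characteristic function $\xi(t)=f_\epsilon^{\rm ft}(t/2)^2$ (compare Delaigle, Hall and Meister, 2008, and Kato and Sasaki, 2018). Let $\xi_0$ be the lower bound on $\xi$ given by Assumption OS or SS($\gamma$), and set

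$$\hat\xi(t)=\max\Big\{\frac1n\sum_{j=1}^n\cos(tD_j),\ \xi_0(t)\Big\},\qquad 
\hat G^{\rm ft}(t)=\frac{1\{\sqrt n\,\Lambda(t)\xi_0(t)\ge1\}}{n\,\hat\xi(t)}\sum_{j=1}^nY_je^{\mathrm itZ_j}.$$

Define $\hat f^{\rm ft}$ by replacing $Y_j$ with $1$, and obtain $\hat f,\hat G$ by Fourier inversion. For regular $w$, normalize $\Psi(0)=0$, extend $\Psi$ from $[0,M]$ to a function in $C_c^\infty(\mathbb R)$, and put

$$\hat\theta_w=\int\hat G'\,\Psi(\hat f)\,dx .$$

Weights that are not regular are handled by a clipped plug-in version of (1), given in Section A.3.

### 2.2. Asymptotic properties

Define

$$\mathcal W_\gamma=\Big\{y\mapsto\sum_{j\ge1}c_jy^j:\ |c_j|^{1/j^\gamma}\to0\Big\}.$$

**Theorem 1.** *Suppose Assumption SS($\gamma$) holds with $1<\gamma\le2$.*

*(i) If $\liminf_n\sqrt n\,R_n(w,\mathcal P(\Lambda))<\infty$ for an envelope $\Lambda$, then $w$ agrees on $(0,M)$ with a member of $\mathcal W_\gamma$.*

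*(ii) If $w\in\mathcal W_\gamma$, then $R_n(w,\mathcal P(\Lambda))=O(n^{-1/2})$ for some envelope $\Lambda$. This envelope can be chosen to exceed any given constant on any given bounded interval.*

Under Gaussian error, for example, some smoothness assumption gives the $\sqrt n$ rate for $\sum_{j\ge1} e^{-j^3}y^j$, and none does for $\sum_{j\ge1} e^{-j^2}y^j$. A continuous trimming weight, which vanishes near zero, fails unless it trims everything.

The reason is as follows. A ripple in $f$ with frequency $S$ and amplitude $b$ produces harmonics in $\Psi(f)$. The $j$-th harmonic has frequency $jS$, and its amplitude is roughly $b^j$ times a $j$-th Taylor coefficient of $\Psi$. Deconvolution multiplies it by $\exp\{c(jS)^\gamma\}$. A smoothness assumption can only make $b$ small, and when $\gamma>1$ no positive $b$ is small enough. The decay must then come from the Taylor coefficients. For rougher errors this restriction disappears.

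**Proposition.** *There is an envelope $\Lambda$ with $R_n(w,\mathcal P(\Lambda))=O(n^{-1/2})$ in each of the following cases.*

*(i) Assumption OS holds, $w\in C^\infty[0,\infty)$ and $w(0)=0$. Here $\Lambda$ can decay polynomially, at a rate depending only on $\alpha$.*

*(ii) Assumption SS($\gamma$) holds with $\gamma\le1$, and $w$ is analytic at zero with $w(0)=0$.*

We now compute rates in the Gaussian case.

**Assumption G.** *Assumption SS(2) holds with $\mu=\sigma^2/2$, and $\Lambda(t)=Le^{-\tau^2t^2/2}$ with $L>1$ and $\tau>0$.*

The envelope condition holds, for example, when $X^*$ given $Y$ is a location mixture of normals with variance $\tau^2$. Put

$$\rho=\frac{2\tau^2}{2\tau^2+\sigma^2}\in(0,1).$$

Up to logarithmic factors, $n^{-\rho/2}$ is the usual rate for estimating $f$ itself from the $Z_j$ (see Lacour, 2006).

**Theorem 2.** *Suppose Assumption G holds, and let $w$ be a polynomial of degree $m\ge1$ with $w(0)=0$. Then*

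$$R_n(w,\mathcal P(\Lambda))\asymp\begin{cases}n^{-1/2},& m\sigma^2<2\tau^2,\\ n^{-1/2}(\log n)^{3/4},& m\sigma^2=2\tau^2,\\ n^{-(1+1/m)\rho/2},& m\sigma^2>2\tau^2,\end{cases}$$

*and $\hat\theta_w$ attains these rates.*

To include weights such as $w=1$, we restrict the tails. Let $\mathcal P_B$ consist of the laws in $\mathcal P(\Lambda)$ with $Ee^{|X^*|}<B$, where $B<\infty$ is large enough that $\mathcal P_B$ is nonempty. In the next assumption and theorem, $M$ refers to $\mathcal P_B$.

**Assumption W.** *The weight $w$ is $C^\infty$ on $(0,\infty)$, is not identically zero on $(0,M)$, and $y^jw^{(j)}(y)$ is bounded on $(0,1]$ for each $j\ge0$.*

This covers $w(y)=y^\kappa$ for every real $\kappa\ge0$, as well as smooth trimming functions.

**Theorem 3.** *Suppose Assumptions G and W hold. If $w$ agrees on $(0,M)$ with a polynomial vanishing at zero, let $m$ be its degree. Otherwise let $m=\infty$. Then*

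$$R_n(w,\mathcal P_B)=n^{-\frac12\min\{1,\ (1+1/m)\rho\}+o(1)} .$$

When $m=\infty$, averaging gives no improvement in the exponent over estimating $f$. This is not caused by small denominators, since it also occurs for $w(y)=1-e^{-y}$. The following consequences are immediate.

**Corollary.** *Suppose Assumption G holds, and consider the class $\mathcal P_B$.*

*(i) For $w(y)=y^\kappa$ with $\kappa\ge0$, the minimax exponent is $\frac12\min\{1,(1+1/\kappa)\rho\}$ if $\kappa\in\{1,2,\dots\}$, and $\rho/2$ otherwise.*

*(ii) No weight satisfying Assumption W has a larger exponent than $w(y)=y$. If $\sigma^2/2<\tau^2<\sigma^2$, such a weight has $R_n=O(n^{-1/2})$ if and only if it is proportional to $y$ on $(0,M)$.*

So far $f$ has ranged over a class, and smoothness has been imposed on $gf$. Our last result fixes $f$ and imposes smoothness on $g$ directly.

**Theorem 4.** *Let the errors be $N(0,\sigma^2)$ with known $\sigma>0$. Let $f$ be known, have a finite mean, and satisfy $|f^{\rm ft}(t)|\le Le^{-\tau^2t^2/2}$ for some $L,\tau>0$. Let $K_0=1$, $K_j>0$ and $K_j^{1/j}\to\infty$. Denote by $R_n$ the minimax risk for $E[g'(X^*)]$ over all models with this $f$ and with $\|g^{(j)}\|_\infty\le K_j$ for all $j$.*

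*(i) If $f$ is normal, then $R_n=O(n^{-1/2})$.*

*(ii) If $f$ is not normal, then $\sqrt nR_n\to\infty$. If moreover $K_j=(j!)^\beta$ with $\beta>1/2$, then $n^cR_n\to\infty$ for every $c>0$.*

As an example, let $f$ be an equal mixture of two normals with variance $\tau^2>\sigma^2/2$ and distinct but arbitrarily close means. Take $\beta\in(1/2,1)$, so that $g$ is entire. The average marginal effect then has no polynomial rate. In the same model, the density-weighted average derivative has the unbiased $\sqrt n$-consistent estimator $-2n^{-1}\sum_jY_jk(Z_j)$, where $k$ is the bounded function with $k^{\rm ft}=(f')^{\rm ft}/\xi$.

Our results concern rates that are uniform over a class, and the estimators of Section 2.1 use $\Lambda$ and $\xi_0$. We do not study adaptation, and we do not determine the $o(1)$ term in Theorem 3.

## Appendix A. Proofs of theorems (supersmooth case)

Lemmas 1–4 are stated and proved in Appendix B. We write $\phi_V$ for the $N(0,V)$ density. In the lower bounds, the error has the stable law of Assumption SS($\gamma$). A pair $(f,G)$ with $|G|\le f$ stands for the model with $Y\in\{-1,1\}$ and $E[Y|X^*]=(G/f)(X^*)$.

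### A.1. Proof of Theorem 1

**Part (i).** *Step 1: a family of densities.* Fix $R>1$ with $\Lambda(1/R)>1$, and write $q$ for the density $q_R$ of Lemma 2. Let $f_1$ be the density of any model in $\mathcal P(\Lambda)$, let $\delta\in(0,1)$, and put $f_0=(1-\delta)f_1+\delta q$.

Fix $S\ge2$ and $b=\frac\delta2\min\{1,\Lambda(2S+1)\}$. For $S'\in\{\pm S,\pm2S\}$ and $\omega\in[0,2\pi]$, define

$$f_{S',\omega}(x)=f_0(x)+b\,q(x)\cos(S'x+\omega).$$

The Fourier transform of the last term is bounded by $b$ and supported in $1\le|t|\le2S+1$, where $q^{\rm ft}=0$. Hence $f_{S',\omega}$ is a density, $|f_{S',\omega}^{\rm ft}|\le\Lambda$, and $f_{S',\omega}\ge\delta q/2$.

*Step 2: a consequence of the $\sqrt n$ rate.* Fix $t\in\mathbb R$, and let $\lambda$ be the constant in Lemma 2. Let $G$ be the real or imaginary part of

$$c\,n^{-1/2}e^{\lambda|t|^\gamma}q(x)e^{\mathrm itx}.$$

For all large $n$, we have $(f_{S',\omega},G)\in\mathcal P(\Lambda)$. By Lemmas 1 and 2, $I(f_{S',\omega},G)\le Cc^2/(\delta n)$. This is at most $1/(2n)$ for a small $c$ that does not depend on $t,S',\omega$.

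Apply Lemma 1 and (3), and let $n\to\infty$ along a sequence on which $\sqrt nR_n$ is bounded. We obtain

$$\Big|\int(q'+\mathrm itq)\,e^{\mathrm itx}\,\Psi(f_{S',\omega})\,dx\Big|\le Ce^{-\lambda|t|^\gamma}, \tag{4}$$

with $C$ independent of $t,S',\omega$. The integrals converge absolutely because $|\Psi(f_{S',\omega}(x))|\lesssim\log(2+|x|)$.

*Step 3: isolating the harmonics.* Let

$$A_j(x)=\frac1{2\pi}\int_0^{2\pi}\Psi\big(f_0(x)+bq(x)\cos\omega\big)e^{-\mathrm ij\omega}d\omega .$$

This function does not depend on $S'$. The average of $e^{-\mathrm ij\omega}\Psi(f_{S',\omega}(x))$ over $\omega$ is $A_j(x)e^{\mathrm ijS'x}$. Averaging (4) in this way and putting $s=t+jS'$ gives

$$\big|(q'A_j)^{\rm ft}(s)+\mathrm i(s-jS')(qA_j)^{\rm ft}(s)\big|\le Ce^{-\lambda|s-jS'|^\gamma}.$$

For $s\ge0$, use this with $S'=-S$ and $S'=-2S$ and subtract. For $s<0$, use $S'=S$ and $S'=2S$. In both cases, for $j\ge1$,

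$$jS\,|(qA_j)^{\rm ft}(s)|\le2Ce^{-\lambda(|s|+jS)^\gamma}\le2Ce^{-\lambda|s|^\gamma}e^{-\lambda(jS)^\gamma}.$$

Since $qA_j$ is continuous and integrable, Fourier inversion yields

$$|A_j(x)|\le C'q(x)^{-1}e^{-\lambda(jS)^\gamma}\qquad\text{for every }x. \tag{5}$$

*Step 4: continuation.* Fix $x$, and let $U_j$ be the Chebyshev polynomial defined by $U_j(\cos\omega)=\cos j\omega$. For $|y-f_0(x)|\le bq(x)$,

$$\Psi(y)=A_0(x)+2\sum_{j\ge1}A_j(x)\,U_j\Big(\frac{y-f_0(x)}{bq(x)}\Big).$$

By the recursion $U_{j+1}(z)=2zU_j(z)-U_{j-1}(z)$, the absolute coefficients of $U_j$ sum to at most $3^j$. After the affine substitution they sum to at most $D^j$, for some finite $D=D(x,S)$.

Because $\gamma>1$, (5) shows that the series defines an entire function $\sum_k\psi_ky^k$. For $k\ge1$ we have $|\psi_k|\le2\sum_{j\ge k}|A_j(x)|D^j$, and hence

$$\limsup_{k\to\infty}k^{-\gamma}\log|\psi_k|\le-\lambda S^\gamma .$$

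Thus $\Psi$ agrees with an entire function near each point of $f_0(\mathbb R)=(0,\max f_0]$. By the identity theorem, this entire function does not depend on $x$, $S$, $\delta$ or $f_1$. Varying $\delta$ and $f_1$ shows that it equals $\Psi$ on $(0,M)$. Letting $S\to\infty$ gives $|\psi_k|^{1/k^\gamma}\to0$. The claim follows from (2).

**Part (ii).** Here $1/\xi_0(t)=c_\epsilon^{-2}e^{\nu|t|^\gamma}$ with $\nu=2^{1-\gamma}\mu$. Let $K>0$ and $L>1$ be given. By (2), we can choose $k_j\ge K$ with $k_j\to\infty$ and $|\psi_j|\le C\exp(-2\nu k_jj^\gamma)$. Set

$$\Lambda(t)=Le^{-t^2}\min\Big\{1,\ \inf_{j\ge1}\exp\{\nu j^{\gamma-1}(k_j-|t|^\gamma)\}\Big\}.$$

On a bounded interval, only finitely many $j$ affect the minimum. Hence $\Lambda$ is an envelope, and it equals $Le^{-t^2}$ for $|t|^\gamma\le K$. Moreover,

$$N_j:=\int(1+t^2)\Lambda(t)e^{\nu j^{\gamma-1}|t|^\gamma}dt\le CL\exp(\nu j^{\gamma-1}k_j).$$

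Using (12) and $|t_1+\dots+t_j|^\gamma\le j^{\gamma-1}\sum_i|t_i|^\gamma$, the function $\ell$ of Lemma 3 satisfies

$$\int\frac{\ell}{\xi_0}\lesssim\sum_{j\ge1}j|\psi_j|N_j^j\lesssim\sum_{j\ge1}j(CL)^je^{-\nu k_jj^\gamma}<\infty .$$

Together with $N_1<\infty$, this verifies condition (11) of Lemma 3. ∎

### A.2. Proof of Theorem 2

Write $a=\tau^2$, $v=\sigma^2/2$ and $T^2=(\log n)/(a+v)$. Then

$$n^{-1/2}e^{vT^2/2}=e^{-aT^2/2}=n^{-\rho/2}.$$

**Upper bound.** The function $d_n$ of Lemma 3 is of order $n^{-1/2}e^{vt^2/2}$ for $|t|\le T$, and of order $e^{-at^2/2}$ for $|t|>T$. Therefore

$$\int(1+|t|)^jd_n(t)^p\,dt\lesssim T^{j-1}n^{-p\rho/2},\qquad j=0,1,2,\quad p=1,2. \tag{6}$$

The last term in (10) is thus $O(n^{-\rho})$, which is within the claimed rate in all three cases.

By (12), $\ell(t)\lesssim(1+|t|)e^{-at^2/(2m)}$. Hence

$$\int\ell\,d_n\lesssim n^{-1/2}\int_0^T(1+t)e^{(v-a/m)t^2/2}dt+n^{-(1+1/m)\rho/2}.$$

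This proves the upper bound when $a\ne mv$.

Suppose $a=mv$. The first linear term in (9) has the form $\int k(\hat G^{\rm ft}-G^{\rm ft})$, where $k$ is nonrandom and $|k|\lesssim(1+|t|)\xi_0$. The estimator uses the frequencies $|t|\le T_*$, where $T_*^2=T^2+O(1)$. The remaining frequencies contribute $O(n^{-1/2})$. For $|t|\le T_*$, put $Q=n^{-1}\sum_jY_je^{\mathrm itZ_j}-G^{\rm ft}\xi$. Then

$$\hat G^{\rm ft}-G^{\rm ft}=\frac Q\xi+\frac{Q(\xi-\hat\xi)}{\xi\hat\xi}+\frac{G^{\rm ft}(\xi-\hat\xi)}{\hat\xi}.$$

Both $Q$ and $\xi-\hat\xi$ have second moment at most $1/n$. The last two terms therefore contribute $O(n^{-1}e^{vT^2/2}+n^{-1/2})=O(n^{-1/2})$ in expected absolute value.

The first term contributes a centered average of $Y_jh(Z_j)$, where $h(z)=\int_{|t|\le T_*}k(t)e^{\mathrm itz}\xi(t)^{-1}dt$. Its variance is at most $n^{-1}\|f\|_\infty\|h\|_2^2\lesssim T^3/n$. The second linear term in (9) is treated in the same way. The resulting rate is $n^{-1/2}T^{3/2}$.

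**Lower bound.** The bound $R_n\gtrsim n^{-1/2}$ is proved in Section A.3 for the smaller class $\mathcal P_B$. So assume $a\le mv$.

Let $f=(\phi_a+q_T)/2$, with $q_T$ from Lemma 2. Then $|f^{\rm ft}|\le\Lambda$ for large $n$. The function $\Psi(f)$ equals $\psi_m2^{-m}\phi_a^m$ plus a linear combination of terms $\phi_a^iq_T^j$ with $i<m$ and $1\le i+j\le m$.

For $j\ge1$, the transform of $q_T^j$ is supported in $[-m/T,m/T]$ and has bounded $L^1$ norm. On $T/4\le|t|\le2T$, the transform of $\phi_a^iq_T^j$ is therefore zero if $i=0$, and is $O(e^{-at^2/(2i)})$ otherwise. It follows that, for a real constant $c_*\ne0$,

$$(\Psi(f))^{\rm ft}(t)=c_*e^{-at^2/(2m)}\{1+o(1)\}\quad\text{uniformly on }T/4\le|t|\le2T. \tag{7}$$

Fix a nonzero $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$. Define a real Schwartz function $G$ by

$$G^{\rm ft}(t)=\mathrm i\,\mathrm{sgn}(t)\,A\,e^{vt^2/2}\chi\Big(\frac{|t|-t_0}{\eta}\Big),$$

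where, for a small constant $c$,

$$(t_0,\eta,A)=\begin{cases}(T,\ 1/T,\ c\,n^{-1/2}),&a<mv,\\ (T/2,\ T/4,\ c\,(nT)^{-1/2}),&a=mv.\end{cases}$$

Then $|G^{\rm ft}|\le\Lambda$. Also,

$$(1+x^2)^2|G(x)|\lesssim\sum_{j\le4}\|(G^{\rm ft})^{(j)}\|_1\lesssim T^5n^{-\rho/2},$$

whereas $(1+x^2)^2f(x)\gtrsim1/T$. Thus $|G|\le f$ and $(f,G)\in\mathcal P(\Lambda)$ for large $n$.

Next,

$$|G*\phi_v(x)|\lesssim A\eta(1+\eta^2x^2)^{-2},\qquad f*\phi_v(x)\gtrsim1\{|x|\le1\}+T^{-1}(1+x^2/T^2)^{-2}.$$

By Lemma 1, $I(f,G)\lesssim A^2$ in the first case and $I(f,G)\lesssim A^2T$ in the second. In both cases $I(f,G)\le1/(2n)$ for small $c$.

Finally, (3), (7) and Parseval's identity give

$$|\theta_w|\asymp A\int_0^\infty t\,e^{(v-a/m)t^2/2}\chi\Big(\frac{t-t_0}\eta\Big)dt .$$

This is of order $n^{-(1+1/m)\rho/2}$ in the first case and $n^{-1/2}T^{3/2}$ in the second. Lemma 1 completes the proof. ∎

### A.3. Proof of Theorem 3

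We keep the notation $a=\tau^2$ and $v=\sigma^2/2$.

**Lower bound.** Let $k\ge1$ be such that $\Psi^{(k)}(y_0)\ne0$ for some $y_0\in(0,M)$. By (2), we may take $k=m$ if $m<\infty$, and any $k$ if $m=\infty$. It suffices to show

$$R_n\ge n^{-(1+1/k)\rho/2+o(1)}\qquad\text{and}\qquad R_n\gtrsim n^{-1/2}. \tag{8}$$

Fix $V>a$, and put $a_V=aV/(V-a)$ and $v_V=vV/(V+v)$. Completing squares gives

$$e^{-V(t-s)^2/2}\le e^{a_Vs^2/2}e^{-at^2/2},\qquad |(\phi_Ve^{\mathrm is\cdot})*\phi_v|=e^{-v_Vs^2/2}\phi_{V+v}.$$

Take a density $f_1$ from $\mathcal P_B$ with $\max f_1>y_0$. Put $f_0=(1-\delta)f_1+\delta\phi_V$, where $\delta>0$ is so small that $\max f_0>y_0$ and $\int e^{|x|}(f_0+\delta\phi_V)<B$. Note that

$$|f_0^{\rm ft}(t)|\le\{L-\delta(L-1)\}e^{-at^2/2}.$$

Assumption W gives $|\Psi^{(j)}(y)|\lesssim y^{-j}$ on $(0,M]$ for each $j\ge1$, so $\Psi^{(k)}(f_0)\phi_V^k$ is bounded. Hence $\Psi^{(k)}(f_0)\phi_V^{k+1}$ is integrable, and it is continuous and not identically zero. We can therefore fix $s_0$ with

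$$J:=\int\Psi^{(k)}(f_0)\,\phi_V^{k+1}e^{\mathrm is_0x}dx\ne0 .$$

Let $t_n^2=(\log n)/(a_V+v_V)$ and $S=(t_n+s_0)/k$. With $c=\frac\delta4\min\{1,L-1\}$, put $b=ce^{-a_VS^2/2}$ and $A=ce^{-a_Vt_n^2/2}$. Define

$$h=b\,\phi_V\,(e^{\mathrm iSx}-e^{-VS^2/2}),\qquad f_\omega=f_0+\mathrm{Re}(e^{\mathrm i\omega}h),\qquad H=A\phi_Ve^{-\mathrm it_nx}.$$

Then $\int h=0$, $|h|\le2b\phi_V\le\delta\phi_V/2$ and $|h^{\rm ft}(t)|\le2ce^{-at^2/2}$. Similarly, $|H|\le f_\omega$ and $|H^{\rm ft}|\le\Lambda$. If $G$ is the real or imaginary part of $H$, it follows that $(f_\omega,G)\in\mathcal P_B$ and

$$I(f_\omega,G)\le\frac2\delta A^2e^{-v_Vt_n^2}=\frac{2c^2}{\delta n}\le\frac1{2n}.$$

By Lemma 1 and (3), $|\int H'\Psi(f_\omega)|\le16R_n$ for every $\omega$.

Expand $\Psi(f_\omega)$ around $f_0$ to order $k$. The terms of order below $k$ contain no harmonic $e^{\mathrm ik\omega}$. Since $|h|/f_0\le2b/\delta\le1/2$, we obtain, uniformly in $x$,

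$$\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ik\omega}\Psi(f_\omega)\,d\omega=\frac{\Psi^{(k)}(f_0)h^k}{2^kk!}+O(b^{k+1}).$$

Now $H'=-A(\mathrm it_n+x/V)\phi_Ve^{-\mathrm it_nx}$, and $h^k=b^k\phi_V^k\{e^{\mathrm i(t_n+s_0)x}+o(1)\}$ uniformly in $x$. Hence

$$16R_n\ge\frac{At_nb^k}{2^kk!}\{|J|+o(1)\}=n^{-\frac12(1+1/k)\frac{a_V}{a_V+v_V}+o(1)} .$$

As $V\to\infty$, we have $a_V/(a_V+v_V)\to\rho$. This proves the first bound in (8).

The construction also shows that some fixed $(f,G)\in\mathcal P_B$ has $\theta_w\ne0$. Applying Lemma 1 to $(f,G/\sqrt{2n})$ proves the second bound.

**Upper bound.** For $m<\infty$, use the upper bound of Theorem 2. For $m=\infty$, we show that $R_n\lesssim r_n(\log n)^3$, where $r_n=n^{-\rho/2}$.

Let $\tilde f$ be $\hat f$ clipped to $[1/n,M]$, and let $\tilde g$ be $\hat G/\tilde f$ clipped to $[-1,1]$. Define

$$\tilde\theta_w=\int_{-\log n}^{\log n}(\hat G'-\tilde g\hat f')\,w(\tilde f)\,dx .$$

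Let $\Delta$ be $1/n$ plus the sum of the sup norms of $\hat f-f$, $\hat G-G$ and their first derivatives. Lemma 3 and (6) give $E\Delta\lesssim r_n$.

The density $f$ is analytic, so it is positive almost everywhere. Where it is positive,

$$|\tilde g-g|+|w(\tilde f)-w(f)|\lesssim\min\{1,\Delta/f\}.$$

Indeed, the left side is bounded. If $\Delta\le f/2$, then $\tilde f\ge f/2$ and $|\hat G-g\tilde f|\le2\Delta$, and we use $|w'(y)|\lesssim1/y$.

The integrands of $\tilde\theta_w$ and (1) therefore differ by at most a constant times $\Delta+(|f'|+|G'|)\min\{1,\Delta/f\}$. Jensen's inequality and $|G|\le f$ give

$$E|\tilde\theta_w-\theta_w|\lesssim r_n\log n+\sum_{h\in\{f,G\}}\Big[\int_{|x|\le\log n}|h'|\min\Big\{1,\frac{r_n}{|h|}\Big\}+\int_{|x|>\log n}|h'|\Big].$$

By Lemma 4, this is $O(r_n(\log n)^3)$. ∎

### A.4. Proof of Theorem 4

If $f$ is the $N(x_0,s^2)$ density, integration by parts gives $E[g'(X^*)]=s^{-2}E[Y(X-x_0)]$. The sample analog proves (i).

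For (ii), Fourier inversion extends $f$ to an entire function with $|f(z)|\lesssim e^{|z|^2/(2\tau^2)}$. By Hadamard's factorization theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. A density of that form is normal. Hence $f$ has a zero $z_0\in\mathbb C$, say of multiplicity $k$.

Put

$$e_0(t)=\frac{(-\mathrm it)^{k-1}e^{-\mathrm itz_0}}{2\pi},\qquad g_T(x)=\int_{-T}^Te_0(t)e^{\mathrm itx}dt .$$

There is $C_0>0$ such that $\|g_T^{(j)}\|_\infty\le e^{C_0T}T^j$ for all $T\ge1$ and $j\ge0$. As $T\to\infty$,

$$\int g_T'f=\int_{-T}^T\mathrm it\,e_0(t)f^{\rm ft}(t)\,dt\ \to\ -f^{(k)}(z_0)\ne0 .$$

We next show that $g_T$ is almost invisible in the data. Let $v=\sigma^2/2$ and $h_y(x)=f(x)\phi_v(y-x)$. The transform of $h_y$ is a convolution of two functions with Gaussian bounds. Hence $|h_y^{\rm ft}(t)|\lesssim e^{-8ct^2}$ uniformly in $y\in\mathbb R$, for some $c>0$. Since $h_y$ vanishes to order $k$ at $z_0$,

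$$\int e_0\,h_y^{\rm ft}\,dt=h_y^{(k-1)}(z_0)=0.$$

It follows that

$$|(g_Tf)*\phi_v(y)|=\Big|\int_{|t|>T}e_0\,h_y^{\rm ft}\,dt\Big|\lesssim e^{-6cT^2}.$$

Use this bound for $|y|\le e^{3cT^2}$. For larger $|y|$, use $|g_T|\le e^{C_0T}$ and Markov's inequality for the density $f*\phi_v$. The result is $\|(g_Tf)*\phi_v\|_1\lesssim e^{-2cT^2}$.

Let $A(T)=\inf_{j\ge0}K_jT^{-j}$, which lies in $(0,1]$. Let $g$ be the real or imaginary part of

$$c'e^{-C_0T}\min\{A(T),\ n^{-1/2}e^{cT^2}\}\,g_T .$$

For a small constant $c'$, this $g$ satisfies all the derivative bounds, and $I(f,gf)\le1/(2n)$. By Lemma 1, there is $T_0$ such that

$$R_n\gtrsim e^{-C_0T}\min\{A(T),\ n^{-1/2}e^{cT^2}\}\qquad\text{for all }T\ge T_0\text{ and all }n .$$

Letting first $n\to\infty$ and then $T\to\infty$ gives $\sqrt nR_n\to\infty$.

If $K_j=(j!)^\beta$, then $A(T)\ge\exp(-\beta T^{1/\beta})$. Taking $T^2=(\log n)/(2c)$ gives

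$$R_n\gtrsim\exp\{-C(\log n)^{1/2}-C(\log n)^{1/(2\beta)}\}.$$

This is $n^{-o(1)}$ when $\beta>1/2$. ∎

## Appendix B. Lemmas

The first lemma is Le Cam's two-point method (see Tsybakov, 2009, Chapter 2) in the form we need. For a positive error density $f_\epsilon$, define

$$\mathcal Kh(x,x')=\int h(s)f_\epsilon(x-s)f_\epsilon(x'-s)\,ds,\qquad I(f,G)=\iint\frac{(\mathcal KG)^2}{\mathcal Kf}.$$

**Lemma 1.** *Let $G=gf$ with $|g|\le1$. Then $I(f,G)\le\|g\|_\infty\|\mathcal KG\|_1$. For $N(0,\sigma^2)$ errors and $v=\sigma^2/2$,*

$$I(f,G)=\int\frac{(G*\phi_v)^2}{f*\phi_v},\qquad\|\mathcal KG\|_1=\|G*\phi_v\|_1 .$$

*If the class contains $(f,0)$ and $(f,G)$, and $I(f,G)\le1/(2n)$, then $R_n\ge|\theta_w(f,G)|/8$.*

*Proof.* The first claim follows from $|\mathcal KG|\le\|g\|_\infty\mathcal Kf$. For Gaussian errors,

$$\mathcal Kh(x,x')=(h*\phi_v)\Big(\frac{x+x'}2\Big)\phi_{2\sigma^2}(x-x'),$$

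which gives the second.

The density of $(Y,X,X^r)$ is $(\mathcal Kf+y\,\mathcal KG)/2$ for $y=\pm1$. Thus $I(f,G)$ is the $\chi^2$ divergence of $(f,G)$ from $(f,0)$. For $n$ observations the divergence is at most $e^{1/2}-1<1$, so the total variation distance is below $1/2$. Since $\theta_w(f,0)=0$, any estimator errs by at least $|\theta_w(f,G)|/2$ with probability at least $1/4$ under one of the two models. ∎

**Lemma 2.** *There is a density $q_1$ such that $q_1(x)\asymp(1+x^2)^{-2}$, $|q_1'|\lesssim q_1$, and $q_1^{\rm ft}$ is $C^2$ with support in $[-1,1]$. Put $q_R(x)=q_1(x/R)/R$ for $R\ge1$. If $f_\epsilon^{\rm ft}(t)=e^{-\mu|t|^\gamma}$ with $1<\gamma\le2$, then*

$$\|\mathcal K(q_Re^{\mathrm it\cdot})\|_1\le C_Re^{-2\lambda|t|^\gamma},$$

*where $\lambda>0$ depends only on $\mu$ and $\gamma$.*

*Proof.* Take $q_1(x)$ proportional to $p(x)^4+p(x+2\pi)^4$, where $p(x)=\sin(x/4)/x$. The transform of $p^4$ is a cubic B-spline on $[-1,1]$. The lower bound on $q_1$ follows from $\sin^4+\cos^4\ge1/2$, and the other bounds are direct.

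The transform of $\mathcal K(q_Re^{\mathrm it\cdot})$ is $k(s,s')=q_R^{\rm ft}(s+s'+t)e^{-\mu|s|^\gamma-\mu|s'|^\gamma}$. Apply Cauchy–Schwarz with the weight $(1+x^2)(1+x'^2)$, and then Plancherel's identity. The $L^1$ norm is at most a constant times

$$\|k\|_2+\|\partial_sk\|_2+\|\partial_{s'}k\|_2+\|\partial_s\partial_{s'}k\|_2 .$$

Each of these four functions is bounded by $C_Re^{-\mu(|s|^\gamma+|s'|^\gamma)/2}$ and vanishes unless $|s+s'+t|\le1$. For $|t|\ge2$, this forces $\max\{|s|,|s'|\}\ge|t|/4$. The claim follows with $2\lambda=\mu4^{-\gamma-1}$. ∎

**Lemma 3.** *Suppose Assumption OS or SS($\gamma$) holds, and let $d_n=\min\{n^{-1/2}/\xi_0,\Lambda\}$. The following statements hold uniformly over $\mathcal P(\Lambda)\times\mathcal E$. First, $E|\hat f^{\rm ft}-f^{\rm ft}|^2$ and $E|\hat G^{\rm ft}-G^{\rm ft}|^2$ are at most $4d_n^2$. Second, for regular $w$,*

$$\hat\theta_w-\theta_w=-\int\Psi'(f)f'(\hat G-G)+\int\Psi'(f)G'(\hat f-f)+\mathrm{Rem}, \tag{9}$$

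*where $E|\mathrm{Rem}|\lesssim\|d_n\|_2\|(1+|t|)d_n\|_2$. Consequently, with $\ell=|(\Psi'(f)f')^{\rm ft}|+|(\Psi'(f)G')^{\rm ft}|$,*

$$E|\hat\theta_w-\theta_w|\lesssim\int\ell\,d_n+\|d_n\|_2\|(1+|t|)d_n\|_2 . \tag{10}$$

*This is $O(n^{-1/2})$ if*

$$\sup_{\mathcal P(\Lambda)}\int\frac\ell{\xi_0}<\infty\qquad\text{and}\qquad\int(1+t^2)\frac\Lambda{\xi_0}<\infty. \tag{11}$$

*Finally, if $\Psi=\sum_j\psi_jy^j$ on $[0,M]$, with radius of convergence above $M$, then*

$$\ell\le2\sum_{j\ge1}j|\psi_j|\ (|\cdot|\Lambda)*\Lambda^{*(j-1)}. \tag{12}$$

*Proof.* Where $\sqrt n\Lambda\xi_0<1$, the error is at most $\Lambda=d_n$. Elsewhere,

$$\hat G^{\rm ft}-G^{\rm ft}=\frac{Q+G^{\rm ft}(\xi-\hat\xi)}{\hat\xi},\qquad Q=\frac1n\sum_jY_je^{\mathrm itZ_j}-G^{\rm ft}\xi .$$

Here $|G^{\rm ft}|\le1$, $\hat\xi\ge\xi_0$ and $E|Q|^2\le1/n$. Since $\xi\ge\xi_0$, taking the maximum with $\xi_0$ only reduces the error, so $E|\hat\xi-\xi|^2\le1/n$. This proves the first claim for $\hat G$. The proof for $\hat f$ is the same.

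By (3) and integration by parts, (9) holds with

$$\mathrm{Rem}=\int(\hat G-G)'\{\Psi(\hat f)-\Psi(f)\}+\int G'\{\Psi(\hat f)-\Psi(f)-\Psi'(f)(\hat f-f)\}.$$

Since $\Psi'$, $\Psi''$ and $G'$ are bounded,

$$|\mathrm{Rem}|\lesssim\|\hat G'-G'\|_2\|\hat f-f\|_2+\|\hat f-f\|_2^2 .$$

Parseval's identity and Cauchy–Schwarz now give the bound on $E|\mathrm{Rem}|$ and (10).

Condition (11) is sufficient because $d_n\le n^{-1/2}/\xi_0$ and $d_n^2\le n^{-1/2}\Lambda/\xi_0$. To obtain (12), transform the series for $\Psi'(f)f'$ and $\Psi'(f)G'$ term by term. Both series converge in $L^1$. ∎

**Lemma 4.** *Suppose Assumption G holds, and let $h\in\{f,G\}$. Uniformly over $\mathcal P_B$, unit intervals $J$, $r\in(0,1/2)$ and $R\ge1$,*

$$\int_J|h'|\min\{1,r/|h|\}\lesssim r\log^2(1/r),\qquad\int_{|x|>R}|h'|\lesssim e^{-R/2}.$$

*Proof.* Since $|t|^k\le k!\,3^{-k}e^{3|t|}$, we have $\|h^{(k)}\|_\infty\le Ck!\,3^{-k}$ for all $k$. A Taylor polynomial $p$ of degree $k\lesssim\log(1/r)$ therefore satisfies $|h-p|+|h'-p'|\le r$ on $J$. Hence

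$$\int_J|h'|\min\{1,r/|h|\}\le r+4r\int_J\frac{|p'|}{r+|p|}.$$

The polynomial $p$ is uniformly bounded on $J$ and has at most $k$ intervals of monotonicity. Each contributes $O(\log(1/r))$ to the last integral. This proves the first claim.

For the second, let $J$ be a unit interval at distance $j$ from the origin, and let $0<s\le1$. Then

$$|h'(x)|\le\frac{|h(x+s)-h(x)|}s+s\|h''\|_\infty .$$

Since $|h|\le f$ and $Ee^{|X^*|}<B$, we get $\int_J|h'|\lesssim e^{-j}/s+s$. Take $s=e^{-j/2}$ and sum over the intervals. ∎

## Appendix C. Proof of proposition (ordinary smooth case and $\gamma\le1$)

In both cases we verify (11).

For (i), we have $1/\xi_0\lesssim(1+|t|)^{2\alpha}$. Take an integer $k>2\alpha+1/2$ and $\Lambda(t)=L(1+|t|)^{-k-3}$ with $L>1$. The second condition in (11) is immediate.

The derivatives of $f$ and $G$ up to order $k+1$ are uniformly bounded in $L^2\cap L^\infty$. By the chain rule, $\Psi'(f)f'$ and $\Psi'(f)G'$ are uniformly bounded in the Sobolev space $H^k$. Cauchy–Schwarz gives

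$$\int\frac\ell{\xi_0}\lesssim\Big(\int(1+|t|)^{4\alpha-2k}dt\Big)^{1/2}<\infty .$$

For (ii), we have $1/\xi_0\lesssim e^{\nu|t|}$ for some $\nu>0$. By (2), $\Psi$ equals a convergent power series on some interval $(0,r)$. Take $\Lambda(t)=2e^{-at^2}$, with $a$ so large that

$$N:=\int(1+t^2)\Lambda(t)e^{\nu|t|}dt<r .$$

Then $M<r$, and the second condition in (11) holds. Since $e^{\nu|t|}$ is submultiplicative, (12) gives $\int\ell/\xi_0\lesssim\sum_jj|\psi_j|N^j<\infty$. ∎
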